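\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Almost complete fidelity recovery in isospectral twins of the Gaussian unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Using Hardy space methods, we construct Hermitian $N\times N$ matrices $K_0,K_1$ such that $K_0\cos\phi+K_1\sin\phi$ has, for every $\phi$, exactly the same eigenvalues as the corresponding combination of two independent matrices from the Gaussian unitary ensemble. For $N\to\infty$ the eigenvectors of any fixed number of levels at the band centre can be made to follow any continuous path of orthonormal bases, over any bounded range of the perturbation strength $\epsilon\simeq4N\phi^2$. In one example the fidelity of these eigenstates does not decay at all. In another their mean fidelity amplitude shows the usual exponential decay and then returns to $1-O(m\epsilon^{-1/5})$ at $m$ times the Heisenberg time, for all $m$ up to a given bound. For independent matrices the recovery is at most $2/\epsilon^2$. The level dynamics therefore do not determine the fidelity recovery.
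\end{abstract}

\maketitle

The fidelity was proposed by Peres \cite{per} to quantify how a quantum evolution reacts to a change of the Hamiltonian. Its random matrix theory began with the linear response calculation of Gorin, Prosen and Seligman \cite{gor}. St\"ockmann and Sch\"afer \cite{ss} then obtained the mean fidelity amplitude for every perturbation strength $\epsilon$. For large $\epsilon$ it first decays like $e^{-\epsilon\tau/2}$, but recovers at the Heisenberg time $\tau=1$. For the Gaussian unitary ensemble (GUE) their formula gives the height
\begin{equation}\label{old}
 \int_0^1 2y\,e^{-\epsilon y}\,dy\le 2/\epsilon^2 .
\end{equation}
The effect was confirmed numerically in a dynamical system \cite{pin}.

The recovery is commonly regarded as a property of the spectrum. In Ref.~\cite{ss} it is explained by a Debye-Waller factor of the eigenvalue crystal, and its universality is inferred from that of the spectral statistics. Kohler et al.\ \cite{koh} went further and expressed the mean amplitude as a derivative of the parametric spectral form factor. Their relation also holds for a regular spectrum with a Gaussian perturbation \cite{kr}. One may thus ask how much of the result of Ref.~\cite{ss} follows from the motion of the levels alone, and how large a recovery this motion permits.

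We answer both questions by an example. Every level of the GUE model is kept at every parameter value, and so are the matrix size and the linear form of the perturbation. Nevertheless, in the limit of large matrices, the eigenvectors of finitely many central levels can be prescribed freely over a bounded range of $\epsilon$. The height (\ref{old}) can then be raised to $1-O(\epsilon^{-1/5})$.

That isospectral linear families exist is well known. Vinnikov \cite{vin} parametrized those with a given smooth characteristic curve by a real torus. Grinshpan et al.\ \cite{gkvw} constructed such a family from a companion matrix by spectral factorization, and Lemma 2 below is a weighted form of their idea. These works do not address how far the eigenvectors can be varied, and sometimes they cannot be varied at all: two Hermitian matrices commute if the levels of their combinations are linear in the coefficients \cite{mt}. The new point is that the GUE lies at the opposite extreme.

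We use the model of Ref.~\cite{ss},
\begin{equation}
 H_\phi=H_0\cos\phi+H_1\sin\phi ,
\end{equation}
where $H_0,H_1$ are independent $N\times N$ GUE matrices whose entries have variance $\sigma^2=N/\pi^2$. The mean spacing at the band centre is one. For $|\phi|<\pi/2$ we put
\begin{equation}
 \nu=2\sqrt N\tan\phi,\qquad \epsilon=\nu^2 .
\end{equation}
For $N\to\infty$ this $\epsilon$ is the parameter $4N\phi^2$ of Ref.~\cite{ss}. The levels $E_k(\nu)$ are labelled in increasing order, with $E_1(0)$ the lowest positive level of $H_0$.

A \emph{twin} of $H$ is a family $K_\phi=K_0\cos\phi+K_1\sin\phi$ of Hermitian $N\times N$ matrices with
\begin{equation}
 \det(E-K_\phi)=\det(E-H_\phi)\qquad\text{for all }E,\phi .
\end{equation}
It may depend on $H$ and on further random variables. Its normalized eigenvectors are denoted by $v_k(\nu)$. Its fidelity amplitude, averaged over $n$ states at the band centre, is
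\begin{equation}\label{fid}
 f_\epsilon(\tau)=\frac1n\sum_{l=1}^n\langle v_l(0)|e^{2\pi\ii K_\phi\tau}e^{-2\pi\ii K_0\tau}|v_l(0)\rangle ,\qquad \nu=\sqrt\epsilon .
\end{equation}
The event that there are fewer than $n$ positive levels has vanishing probability and will be ignored. Conjugation of $K$ by an independent Haar unitary does not change (\ref{fid}), and makes every $K_\phi$ exactly GUE distributed. Ensemble averages are written $\EE$.

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $n$ and $L$. Let $w_1(\nu),\dots,w_n(\nu)$ be an orthonormal basis of $\CC^n\subset\CC^N$ depending continuously on $\nu\in[-L,L]$. There are twins such that}
\begin{equation}\label{thm1}
 \lim_{N\to\infty}\ \sup_{|\nu|\le L}\ \EE\sum_{k=1}^n\Big(1-|\langle v_k(\nu)|w_k(\nu)\rangle|^2\Big)=0 .
\end{equation}

The proof has four steps. We collect estimates for the levels, attach a twin to every system of weights on the levels, find the limit $N\to\infty$ for one special system, and deform that limit. The consequences for the fidelity are drawn afterwards. Constants $C$ never depend on $N$.

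Let $\chi_j(E)={\rm He}_j(E/\sigma)/\sqrt{j!}$ be the orthonormal polynomials of the normal distribution with variance $\sigma^2$, and $\|\cdot\|_\sigma$ the $L^2$ norm of that distribution. Let $\Phi(E)$ be the vector of the first $N$ associated oscillator functions. The GUE correlation functions are $R_1=|\Phi|^2$ and $R_2(E,E')=|\Phi(E)\wedge\Phi(E')|^2$, and $R_1\to1$ uniformly for $|E|\le\sqrt N$ \cite{meh}. By the oscillator equation a combination $u$ of these functions has $\|u'\|_2\le\pi\|u\|_2$ and $\|u''\|_2\le2\pi\|u'\|_2$. Since $\sup|u|^2\le\|u\|_2\|u'\|_2$, both $\Phi$ and $\Phi'$ are bounded. Together with the variance formula for determinantal processes this gives
\begin{equation}\label{gue}
 R_1\le\pi,\qquad R_2(E,E')\le C(E-E')^2,\qquad {\rm Var}\sum_k u(E_k)\le\pi\|u\|_2^2\quad(u\in L^2).
\end{equation}

Let $s_k$ be the minimum of $1$ and the distance from $E_k$ to the nearest other level. With a dot for $d/d\nu$, define
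\begin{equation}
 d\mu=\frac{d\nu}{\pi(1+\nu^2)},\qquad \omega(E)=(1+E^2)^{-2/3},\qquad
 \Xi=\sum_k\frac{\omega(E_k(0))}{s_k(0)^2}+\int\sum_k\frac{(1+\dot E_k^2)\,\omega(E_k)}{s_k^2}\,d\mu .
\end{equation}
The matrix $H'_\phi=dH_\phi/d\phi$ is a GUE matrix independent of $H_\phi$. Given $H_\phi$, each $\dot E_k$ is therefore a centred Gaussian with variance at most $1/(4\pi^2)$, and (\ref{gue}) yields $\EE\,\Xi\le C$. For $Q=(1+H_\phi^2)^{-1/4}$ the same independence gives
\begin{equation}\label{hs}
 \EE\|QH'_\phi Q\|^2\le\sigma^2\,\EE({\rm Tr}\,Q^2)^2\le CN\log^2N .
\end{equation}

We also need the Lagrange polynomials $\Lambda_k(E)=\prod_{j\ne k}(E-E_j)/(E_k-E_j)$. Multiplication of the squared Vandermonde determinant by $\Lambda_k(E)^2$ replaces $E_k$ by $E$, a device taken from Ref.~\cite{ame}. Integration against the joint density of the unordered levels thus shows that
\begin{equation}\label{lag}
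 \Lambda(\phi)^2=\sum_k\|\Lambda_k\|_\sigma^2\qquad\text{satisfies}\qquad\EE\,\Lambda(\phi)^2=N .
\end{equation}

Put $\ell=N^{1/100}$, $T=N^{1/1000}$ and $d=10(n+4)$. The multiples $\phi$ of $N^{-2/3}$ with $|\nu|\le T$ will be called grid points. We call $H$ \emph{$\kappa$-regular} if
\begin{itemize}
\item[(i)] $H_\phi$ has simple spectrum and norm at most $2N$ for all $\phi$, and $\int_{-\pi/2}^{\pi/2}\Lambda^2d\phi\le N^2$;
\item[(ii)] $\Xi\le\kappa$, $E_{n+1}(0)\le\kappa$, and $H_0$ has a level in each interval $[j\ell,j\ell+\ell/4]$, $j=1,\dots,d+1$;
\item[(iii)] $\|QH'_\phi Q\|\le N^{3/5}$ at all grid points.
\end{itemize}
The probability of this is arbitrarily close to one if first $\kappa$ and then $N$ is large. For (i) we use (\ref{lag}), the band edge $2N/\pi$, and the fact that degeneracies have codimension three. Property (ii) follows from $\EE\,\Xi\le C$ and the variance bound in (\ref{gue}). By (\ref{hs}), property (iii) fails with probability $O(TN^{1/6-1/5}\log^2N)=o(1)$.

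The levels $E_1,\dots,E_{n+1}$ are called \emph{central}. From each interval in (ii) we pick one level, follow it in $\nu$, and call it \emph{remote}. Central and remote levels together are the \emph{selected} levels. Until the end of Lemma 3 constants may depend on $n$ and $\kappa$.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $H$ be $\kappa$-regular and $N$ large. The central levels are equicontinuous on bounded intervals and satisfy}
\begin{equation}\label{poly}
 |E_k(\nu)|+1/s_k(\nu)\le C(1+|\nu|)^8 .
\end{equation}
\emph{For $|\nu|\le T$ the selected levels have $|E_k|\le C\ell$ and $s_k\ge\ell^{-2}$, and the remote ones are at least $\ell/2$ apart. The selected levels continue analytically to the disc of radius $2N^{-2/3}$ about each grid point. There they move by at most one and stay at least $\ell^{-2}/3$ apart.}

\medskip
To prove this, let $F(E)=\int_0^E\omega^{1/2}$, which grows like $E^{1/3}$. The Schwarz inequality gives, for every level and $\nu'<\nu$,
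\begin{equation}\label{disp}
 |F(E_k(\nu))-F(E_k(\nu'))|^2\le\pi\,\Xi\int_{\nu'}^{\nu}(1+y^2)\,dy .
\end{equation}
For the central levels this implies equicontinuity and $|E_k|\le C(1+|\nu|)^{9/2}$. A remote level moves by $O(\ell^{2/3}T^{3/2})=o(\ell)$ on $|\nu|\le T$. A nearest neighbour $E_j$ of $E_k$ has $s_j\le s_k$, so that almost everywhere $|d(1/s_k)/d\nu|\le\sum_{|E_j-E_k|\le1}|\dot E_j|s_j^{-2}$. Integration yields
\[
 1/s_k(\nu)\le C(1+\nu^2)\max_{|y|\le|\nu|}(1+|E_k(y)|)^{4/3},
\]
and the remaining claims for real $\nu$ follow.

At a grid point write $H_{\phi+\alpha}=\cos\alpha\,(H_\phi+tH'_\phi)$ with $t=\tan\alpha$. Let $E_k$ be selected and $|z-E_k|=s_k/4$. For all $j$,
\[
 |z-E_j|\ge\frac{s_k}8\,(1+|E_j-E_k|)\ge\frac{s_k\,(1+E_j^2)^{1/2}}{8(1+|E_k|)} .
\]
Hence $Q(z-H_\phi)Q$ has an inverse of norm at most $C\ell^3$. By (iii), $z-H_\phi-tH'_\phi$ is invertible for complex $|t|\le N^{-0.63}/C$. The circle then encloses exactly one eigenvalue, which is analytic in $t$. Two such eigenvalues keep at least half of their distance. Since $0.63<2/3$, the lemma follows. \hfill$\square$

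\medskip
We now construct twins. Let $\theta=(\nu-\ii)/(\nu+\ii)$, which maps $\mu$ to the uniform measure on the unit circle. The Hardy space $\HH^2$ is the closed span of $1,\theta,\theta^2,\dots$ in $L^2(\mu)$. The variable $e^{2\ii\phi}$ also maps the upper $\nu$ half plane onto the unit disc, and
\begin{equation}\label{jac}
 (2\pi\sqrt N)^{-1}\le d\mu/d\phi\le\sqrt N .
\end{equation}
Thus $\HH^2$ also consists of the square summable series in $e^{2\ii r\phi}$, $r\ge0$.

We use the Beurling-Lax-Halmos theorem \cite{hal}: a closed subspace $M$ of $L^2(\mu;\CC^r)$ with $\theta M\subset M$ and $\bigcap_j\theta^jM=\{0\}$ has the form $Y\HH^2(\CC^{r'})$, where $Y(\nu)$ is almost everywhere an $r\times r'$ isometry. Then $M\ominus\theta M=Y\CC^{r'}$.

A system of \emph{weights} is a set of $N$ measurable complex functions $\gamma_k(\nu)$, bounded and bounded away from zero. Let $M_N$ be the space of all vectors
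\begin{equation}\label{MN}
 x_k=\gamma_k\,h(E_k,\phi),\qquad h(E,\phi)=\sum_{m<N}h_m\,e^{\ii m\phi}E^m,\qquad h_m\in\HH^2 .
\end{equation}

\medskip\noindent\textbf{Lemma 2.} \emph{If all $H_\phi$ have simple spectrum, then $M_N=U\HH^2(\CC^N)$ with $U(\nu)$ unitary, and $U^\dag\diag(E_k)U$ agrees almost everywhere with a twin.}

\medskip
Indeed, $M_N$ is the image of $\HH^2(\CC^N)$ under a bounded matrix function with bounded inverse, so the theorem just quoted provides $U$. The matrix $e^{\ii\phi}H_\phi$ is a polynomial in $e^{2\ii\phi}$, and so are the coefficients of its characteristic polynomial. Reduction modulo this polynomial shows that $M_N$ is invariant under $\diag(e^{\ii\phi}E_k)$. Thus $A=e^{\ii\phi}U^\dag\diag(E_k)U$ maps $\HH^2(\CC^N)$ into itself, that is, $A=\sum_{r\ge0}A_re^{2\ii r\phi}$. But $A^\dag=e^{-2\ii\phi}A$, which forces $A_1=A_0^\dag$ and $A_r=0$ for $r\ge2$. Therefore $U^\dag\diag(E_k)U=A_0e^{-\ii\phi}+A_0^\dag e^{\ii\phi}$. By continuity, and the sign change under $\phi\to\phi+\pi$, this family has the spectrum of $H_\phi$ for all $\phi$. \hfill$\square$

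\medskip
The rows of $U$ are the $v_k^\dag$. It is therefore the subspace $M_N$ that we have to control. Take any sequence of $\kappa$-regular families with $N\to\infty$. By Lemma 1 we may pass to a subsequence along which the central levels converge locally uniformly to functions $z_1<\dots<z_{n+1}$. Their sizes and inverse distances are bounded as in (\ref{poly}).

We regard $\LL=L^2(\mu;\CC^{n+1})$ as the subspace of $L^2(\mu;\CC^N)$ formed by the central components. For a subspace $M\subset\LL$ we write $M_N\to M$ if
\begin{itemize}
\item[(a)] $\dist(x,M_N)\to0$ for every $x\in M$;
\item[(b)] for every bounded sequence $x_N\in M_N$, all weak limit points of its $\LL$ components lie in $M$.
\end{itemize}
These conditions imply that $M$ is closed. For closed $M$ they are equivalent to $\|P_{M_N}x-P_Mx\|\to0$ for all $x\in\LL$, where $P$ denotes orthogonal projections. (For $x\perp M$ apply (b) to $P_{M_N}x$.) It suffices to test a countable basis, so the convergence is metrizable and diagonal arguments are allowed. We use the same notion for subspaces of a fixed $L^2$ space.

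\medskip\noindent\textbf{Lemma 3.} \emph{Let $\gamma_k=1$ for the central levels, $\gamma_k=\ell^{1/2-n}$ for the remote ones, and $\gamma_k=N^{-n}$ otherwise. Then $M_N\to M_\infty$, where $M_\infty$ consists of all $x\in\LL$ of the form}
\begin{equation}\label{Minf}
 x_k=\sum_{m<n}h_mz_k^m,\qquad (\nu+\ii)^{-p}h_m\in\HH^2\ \text{ for some integer }p .
\end{equation}

We first check (a). Multiply $x$ by a high power of $(1-\ii\nu/a)^{-1}$ with $a$ large, and use the density of bounded functions in $\HH^2$. This reduces the claim to $h_m\in\HH^2$ with $|h_m|\le C(1+|\nu|)^{-p}$, where $p$ is as large as we wish. Insert these $h_m$, $m<n$, in (\ref{MN}). The central components converge to $x$ by (\ref{poly}) and dominated convergence. The remote components are $O(\ell^{-1/2})$ for $|\nu|\le T$ and $O(N^nT^{-p})$ elsewhere. Each of the other components is $O(1/N)$. This proves (a).

For (b) let $x\in M_N$ have norm at most one, and expand its polynomial as $h=\sum_{j<N}a_j(\phi)\chi_j(E)$. Lagrange interpolation gives $\|h\|_\sigma\le N^n\Lambda\,|x(\nu)|$. By (i) and (\ref{jac}),
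\begin{equation}\label{size}
 \int\|h\|_\sigma\,d\phi+\int\|h\|_\sigma\,d\mu\le CN^{n+2}.
\end{equation}
The power $E^m$ contains only those $\chi_j$ for which $m-j$ is even and non-negative. Hence
\begin{equation}\label{freq}
 a_j(\phi)=\sum_{r\ge0}a_{jr}\,e^{\ii(j+2r)\phi},\qquad |a_{jr}|\le CN^{n+2}.
\end{equation}
This is the decisive fact: a high degree in $E$ forces a high frequency in $\phi$.

Cram\'er's inequality $|{\rm He}_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$ \cite{as} and the relation $\chi_j'=\sqrt j\,\chi_{j-1}/\sigma$ give
\begin{equation}\label{cram}
 |\chi_j^{(r)}(E)|\le2\big(\pi\sqrt{j/N}\big)^r\qquad\text{for real }|E|\le\sigma .
\end{equation}
Let $h^{\rm high}$ be the part of $h$ with $j>N^{3/4}$. Write the rest as its Taylor polynomial plus a remainder,
\begin{equation}\label{split}
 h=h^{\rm high}+\sum_{m\le d}b_m(\phi)E^m+h^{\rm rem}.
\end{equation}
By (\ref{freq}) and parity, $e^{-\ii m\phi}b_m\in\HH^2$. By (\ref{cram}), for $|E|\le C\ell$,
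\begin{equation}\label{rem}
 |b_m|\le C\sqrt N\|h\|_\sigma,\qquad |h^{\rm rem}|\le C\sqrt N\|h\|_\sigma\,(\ell N^{-1/8})^{d+1}\le CN^{-n-3}\|h\|_\sigma .
\end{equation}

For a polynomial $P$ and $0\le m\le n$, let $c_m(P)$ be the coefficient of $E^m$ in the polynomial of degree at most $n$ which agrees with $P$ at the central levels. Let $\tilde P$ be the polynomial of degree at most $d$ which agrees with $P$ at the remote levels, with its terms of degree less than $n$ then deleted. Put
\begin{equation}
 D_m(P)=c_m(P-\tilde P)=\sum_{k\ \rm selected}G_k\,P(E_k).
\end{equation}
Each $G_k$ is a polynomial in the selected levels divided by a product of their differences. If $\deg P\le d$, then $D_m(P)$ is the coefficient of $E^m$ in $P$ for $m<n$, and $D_n(P)=0$.

Let $|\nu|\le T$. By Lemma 1 the coefficient of $E^j$ in $\tilde P$ is at most $C\ell^{-j}$ times the largest remote value of $|P|$. Here $j\ge n$, whereas the remote values of $|h|$ are at most $\ell^{n-1/2}|x(\nu)|$. With (\ref{poly}) we obtain, for a fixed large integer $p\ge1000(n+4)$,
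\begin{equation}\label{cD}
 |G_k|\le C(1+|\nu|)^p,\qquad |c_m(h)-D_m(h)|\le C\ell^{-1/2}(1+|\nu|)^p\,|x(\nu)| .
\end{equation}

Take a smooth $\xi$ which equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Fix an integer $t$, with $t\ge1$ if $m<n$. We claim that
\begin{equation}\label{test}
 \int\eta\,c_m(h)\,d\mu\to0,\qquad \eta=\theta^{\,t}(\nu+\ii)^{-p}e^{-\ii m\phi}\,\xi(\nu/T).
\end{equation}
By (\ref{cD}) we may replace $c_m$ by $D_m$. We treat the three terms of (\ref{split}) in turn.

The remainder contributes $O(1/N)$ by (\ref{size}), (\ref{rem}) and (\ref{cD}).

The Taylor polynomial contributes zero for $m=n$, and $\int\eta\,b_m\,d\mu$ for $m<n$. Without the factor $\xi$ this integral would vanish, since the integrand would lie in $\theta\HH^2$. Hence it is $O(T^{-p}N^{n+3})=O(1/N)$.

The high part contributes $O(N)$ integrals $\int u\,a_j\,d\phi$ with $j>N^{3/4}$ and $u=\eta\,G_k\,\chi_j(E_k)\,d\mu/d\phi$. On the discs of Lemma 1 the function $G_k$ is analytic and bounded by a fixed power of $N$. By Taylor's formula and (\ref{cram}), $|\chi_j(E_k)|\le2e^\pi$ there. Each $\phi$ derivative of $\eta\,d\mu/d\phi$ costs a factor $O(\sqrt N)$. Cauchy's estimate thus gives $|d^ru/d\phi^r|\le C_rN^{C+2r/3}$, with $C$ independent of $r$. Since $u$ has compact support in $|\phi|<\pi/2$, we can insert (\ref{freq}) and integrate $r$ times by parts. The total is at most $C_rN^{C+2r/3-3r/4}$, which tends to zero for large $r$. This proves (\ref{test}).

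Now $c_m(h)$ is a linear combination of the central components of $x$. Its coefficients converge pointwise and are $O((1+|\nu|)^p)$. For a weak limit point, let $h_0,\dots,h_n$ be the coefficients of the polynomial interpolating its components at the $z_k$. Then (\ref{test}) becomes $\int\theta^{\,t}(\nu+\ii)^{-p}h_m\,d\mu=0$. This says that $h_n=0$ and that $(\nu+\ii)^{-p}h_m\in\HH^2$ for $m<n$, which is (b). \hfill$\square$

\medskip
The space $M_\infty$ is invariant under $\theta$. An element of all $\theta^jM_\infty$ is zero, since its $h_m$ vanish to infinite order at $\nu=\ii$. Hence $M_\infty=Y_\infty\HH^2(\CC^n)$, where the isometry $Y_\infty(\nu)$ has almost everywhere the same range as the $(n+1)\times n$ Vandermonde matrix $(z_k^m)$. In particular any $n$ rows of $Y_\infty$ are linearly independent.

Call $M\subset\LL$ \emph{attainable} if $M_N\to M$ for some choice of weights. Limits of attainable spaces are attainable. If $M$ is attainable, so is $\Gamma M$ for every bounded diagonal matrix function $\Gamma$ with bounded inverse, because $\Gamma$ can be absorbed in the weights. These two operations suffice to reach every target. The reason is that there is one more central level than there are functions $h_m$ in (\ref{Minf}).

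\medskip\noindent\textbf{Lemma 4.} \emph{Let $B,B'$ be bounded $(n+1)\times n$ matrix functions with $(B^\dag B)^{-1}$ bounded. Suppose that they differ only in one row and only on a set $\Omega$, and that all $n\times n$ minors of both are bounded away from zero on $\Omega$. If $B\HH^2(\CC^n)$ is attainable, so is $B'\HH^2(\CC^n)$.}

\medskip
The proof uses fast oscillations, in the spirit of convex integration. We write $\HH^2$ for $\HH^2(\CC^n)$ and begin with two observations.

First, let $B_j\to B'$ in measure, with $B_j$ and $(B_j^\dag B_j)^{-1}$ uniformly bounded, and let $\mathcal N_j\to\HH^2$. Then $B_j\mathcal N_j\to B'\HH^2$. This follows from (a) and (b), since $B_j$ and $B_j^\dag$ converge strongly and the $B_j$ are uniformly bounded below.

Second, let $X$ be a bounded $n\times n$ matrix function and $q$ a polynomial with $q(0)=0$. Then
\begin{equation}\label{hom}
 \Psi_j^{-1}\HH^2\to\HH^2\quad(j\to\infty),\qquad \Psi_j=\exp[\,q(\theta^j)X\,].
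\end{equation}
To see this, expand $\Psi_j^{\pm1}=1+\sum_{r\ge1}\theta^{jr}X_r^\pm$, where the $X_r^\pm$ do not depend on $j$ and have summable sup norms. For any $y\in L^2$, the distance of $\theta^jy$ from $\HH^2$ and the projection of $\theta^{-j}y$ on $\HH^2$ tend to zero. So $\dist(\Psi_jy,\HH^2)\to0$ for $y\in\HH^2$, which gives (a). Likewise the projection of $(\Psi_j^{-1})^\dag y$ on $\HH^2$ tends to zero for $y\perp\HH^2$, which gives (b).

Let $B_0$ be the matrix of the $n$ common rows. On $\Omega$ write the remaining rows of $B$ and $B'$ as $cB_0$ and $c'B_0$. By Cramer's rule the entries of $c$ and $c'$ are bounded and bounded away from zero. Hence $c'=ce^{\Delta}$ with $\Delta$ diagonal and bounded. Put $X=B_0^{-1}\Delta B_0$ on $\Omega$ and $X=0$ elsewhere.

Given $0<\delta<1$, Runge's theorem provides a polynomial $q$ with $q(0)=0$ and $|q-1|\le\delta$ on the unit circle outside an arc of measure $\delta$. (Approximate $1/z$ on the complementary arc and multiply by $z$.) Write $q_j=q(\theta^j)$. On $\Omega$ the matrix $B\Psi_j$ consists of the block $e^{q_j\Delta}B_0$ and the row $c'e^{(q_j-1)\Delta}B_0$.

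Define a diagonal $\Gamma_j$, equal to one outside $\Omega$, as follows. On the block it is $e^{-q_j\Delta}$. On the remaining row it is one where $|q_j-1|\le\delta$, and $\exp(-\|q_j-1\|_\infty\|\Delta\|_\infty)$ elsewhere. Then $\Gamma_jB\Psi_j$ equals $B'$ outside $\Omega$ and has the block $B_0$ on $\Omega$. Its remaining row is bounded uniformly in $\delta$ and $j$, and is within $O(\delta)$ of that of $B'$ outside a set of measure $\delta$. The space
\[
 \Gamma_jB\HH^2=(\Gamma_jB\Psi_j)\,\Psi_j^{-1}\HH^2
\]
is attainable. Let $\delta\to0$, with $j=j(\delta)$ growing so fast that (\ref{hom}) persists. By the first observation these spaces converge to $B'\HH^2$. \hfill$\square$

\medskip
We can now finish the proof of Theorem 1. Continue the $w_k$ as constants outside $[-L,L]$, and let $Y$ be the isometry with rows $w_1^\dag,\dots,w_n^\dag,0$. For a constant matrix $Z$, consider the $n+2$ matrices obtained from $Y_\infty$ by replacing its rows, one after the other, by those of $Y+Z$. For almost every $\nu$ each of their $n\times n$ minors is a nonzero polynomial in $Z$, because any $n$ rows of $Y_\infty$ are independent. By Fubini's theorem there are arbitrarily small $Z$ for which all these minors are nonzero almost everywhere. They are then bounded away from zero on a set $\Omega$ whose measure is as close to one as we like.

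Applying Lemma 4 to each row, we find that $B\HH^2$ is attainable, where $B=Y+Z$ on $\Omega$ and $B=Y_\infty$ elsewhere. For $Z\to0$ and $\mu(\Omega)\to1$ the first observation shows that $Y\HH^2$ is attainable.

Choose weights with $M_N=U\HH^2(\CC^N)\to Y\HH^2$. Then also $\theta M_N\to\theta Y\HH^2$. Let $e_1,\dots,e_n$ be the standard basis of $\CC^n$. The projection of $Ye_m$ on $M_N\ominus\theta M_N=U\CC^N$ converges to $Ye_m$. So there are constant vectors $\psi_m\in\CC^N$ with $\|U\psi_m-Ye_m\|\to0$. Their Gram matrix tends to the identity. After orthonormalization and a constant unitary conjugation of the twin we may assume $\psi_m=e_m$. Then $\langle v_k|w_k\rangle=(Uw_k)_k$ tends to $(Yw_k)_k=1$ in $L^2(\mu)$, and
\begin{equation}\label{err}
 \int\sum_{k=1}^n\Big(1-|\langle v_k|w_k\rangle|^2\Big)d\mu\to0 .
\end{equation}

Every sequence of $\kappa$-regular families with $N\to\infty$ has a subsequence of this kind. The minimum of the integral over the compact set of twins therefore tends to zero uniformly over $\kappa$-regular $H$. Choosing a minimizing twin measurably, and letting $\kappa\to\infty$, we obtain (\ref{err}) in the mean.

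It remains to pass to individual values of $\nu$. Let $\alpha$ be independent of $H$ and uniform on $[0,\delta/\sqrt N]$. The family $\hat H_\phi=H_{\phi-\alpha}$ has the law of $H$ and is independent of $\alpha$. Let $\hat K$ be its minimizing twin. Then $K_\phi=\hat K_{\phi+\alpha}$ is a twin of $H$. For $|\nu|\le L$ and large $N$, the value $\nu'$ belonging to $\phi+\alpha$ is within $3\delta$ of $\nu$ and has density $O(1/\delta)$ with respect to $\mu$. So the mean error of $\hat K$ at $\nu'$ tends to zero, uniformly in $\nu$.

The level labels of $H$ and $\hat H$ agree unless a level changes sign for $-\alpha\le\phi\le0$. By (\ref{disp}) such a level has $|F(E_k(0))|^2\le C\delta\,\Xi$. Because $\EE\,\Xi\le C$ and $R_1\le\pi$, the probability of this tends to zero with $\delta$, uniformly in $N$. The $w_k$ are uniformly continuous, so (\ref{thm1}) follows if $\delta$ tends to zero slowly enough as $N\to\infty$. \hfill$\square$

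\medskip
The simplest choice is a constant basis. The eigenvectors then pass through the avoided crossings without turning. The modulus of the $l$th term in (\ref{fid}) is at least $2|\langle v_l(\nu)|v_l(0)\rangle|^2-1$. Hence the fidelity of each of the $n$ eigenstates tends to one in probability, uniformly in time, and
\begin{equation}
 \EE f_\epsilon(\tau)=\frac1n\sum_{l=1}^n\EE\,e^{2\pi\ii\tau[E_l(\nu)-E_l(0)]}+o(1).
\end{equation}
For this twin the mean amplitude reduces to the diagonal Debye-Waller factor of Ref.~\cite{ss}. If the basis is permuted instead, the decay curve can be designed.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $0<\epsilon_0\le\epsilon_1$, and write $\|\rho\|_*^2=\int(\rho^2+\rho'^{\,2})\,dE$. Let $\rho_\epsilon$, $\epsilon_0\le\epsilon\le\epsilon_1$, be probability densities depending continuously on $\epsilon$ in the norm $\|\cdot\|_1+\|\cdot\|_*$, and put $g_\epsilon(\tau)=\int\rho_\epsilon(E)e^{2\pi\ii\tau E}dE$. Given $\tau_0,\delta>0$, if first $n$ and then $N$ is large enough, there is a twin with}
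\begin{equation}\label{thm2}
 |\EE f_\epsilon(\tau)-g_\epsilon(\tau)|\le C(1+|\tau|)\,\|\rho_\epsilon\|_*+\delta
\end{equation}
\emph{for all $\epsilon_0\le\epsilon\le\epsilon_1$ and $|\tau|\le\tau_0$. Here $C$ is an absolute constant.}

\medskip
We first fix $\epsilon=\nu^2$ and drop it from the notation. The symbols $o(\cdot)$ refer to $N\to\infty$ followed by $n\to\infty$, and are uniform in $\epsilon$ and $\tau$. Let $\mathcal A$ and $\mathcal B$ be the sets of labels with $E_l(0)\in[0,n]$ and $E_k(\nu)\in[0,n]$, respectively. Both are intervals of integers, of length $n+O(\sqrt n)$ in mean square by (\ref{gue}). The first starts at $1$. The starting point of the second is bounded in probability, since $E_1(\nu)$ is so by (\ref{disp}) and $R_1\le\pi$. Thus both differ from $\{1,\dots,n\}$ by $o(n)$ labels on average.

Consider the random function
\[
 r(y)=\sum_{k\in\mathcal B}\rho(E_k(\nu)-y)\,e^{2\pi\ii\tau[E_k(\nu)-y]} .
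\]
By (\ref{gue}) the variances of $r(y)$ and $r'(y)$ are at most $C(1+|\tau|)^2\|\rho\|_*^2$. By Sobolev's inequality the same bound holds for the mean square of the maximum of $|r-\EE r|$ on any unit interval. The number of levels of $H_0$ in such an interval has bounded second moment. Moreover $\int_0^n|\EE r(y)-g(\tau)|\,dy=o(n)$, because $R_1\to1$ and $\rho$ is integrable. The Schwarz inequality and $R_1\le\pi$ now give
\begin{equation}\label{rows}
 \EE\sum_{l\in\mathcal A}|r(E_l(0))-g(\tau)|\le Cn(1+|\tau|)\|\rho\|_*+o(n).
\end{equation}
No independence of the two spectra has been used, and their roles may be exchanged.

For $\tau=0$ these bounds control the row and column sums of the non-negative matrix $\rho(E_k(\nu)-E_l(0))$, $k\in\mathcal B$, $l\in\mathcal A$. Let $D$ be the total absolute deviation of these sums from one, plus the numbers of labels by which $\mathcal A$ and $\mathcal B$ differ from $\{1,\dots,n\}$. Then $\EE D\le Cn\|\rho\|_*+o(n)$.

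Normalize first the rows and then the columns whose sums exceed one. Delete the labels outside $\{1,\dots,n\}$ and fill missing rows and columns with zeros. This removes a mass of at most $2D$ and leaves at least $n-3D$. Finally add the outer product of the row and column deficits, divided by the total deficit if that is nonzero. The result is a doubly stochastic matrix $S$, and the sum of all absolute changes is at most $5D$. With (\ref{rows}) we arrive at
\begin{equation}\label{S}
 \Big|\frac1n\,\EE\sum_{k,l=1}^nS_{kl}\,e^{2\pi\ii\tau[E_k(\nu)-E_l(0)]}-g(\tau)\Big|\le C(1+|\tau|)\|\rho\|_*+o(1).
\end{equation}
By Birkhoff's theorem we can draw, given $H$, a random permutation $\Pi$ with ${\rm Prob}\{\Pi(l)=k\}=S_{kl}$.

Now fix a large $n$, and let $J$ be a large integer. Cut the $\nu$ axis into intervals of length $1/J$, with a random offset uniform among $0,1/J^2,\dots,(J-1)/J^2$. For each interval meeting $[\sqrt{\epsilon_0},\sqrt{\epsilon_1}]$, draw $\Pi$ at one point of the intersection and put $w_{\Pi(l)}=e_l$ on the interval. On its last piece, of length $1/J^2$, turn this basis continuously into the next one. Join the first basis continuously to $w_l(0)=e_l$. A given $\nu$ lies in one of the turning pieces with probability at most $2/J$.

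With the turns fixed in advance, only finitely many paths can occur. Theorem 1 gives a twin for each of them, and we take the one belonging to the path drawn. Its mean error is at most the sum of the finitely many mean errors, and so tends to zero. Outside the turning pieces we therefore have
\[
 f_\epsilon(\tau)=\frac1n\sum_{l=1}^ne^{2\pi\ii\tau[E_{\Pi(l)}(\nu)-E_l(0)]}
\]
up to an error whose mean vanishes uniformly as $N\to\infty$. By (\ref{disp}) and the continuity of $\rho_\epsilon$, replacing $\nu$ by the point at which $\Pi$ was drawn costs arbitrarily little for large $J$ and $|\tau|\le\tau_0$. Hence (\ref{S}) implies (\ref{thm2}). \hfill$\square$

\medskip
To obtain the recovery announced at the beginning, let $\epsilon_0\ge1$ and take
\begin{equation}
 g_\epsilon(\tau)=c_\epsilon\sum_{|m|<\epsilon^{1/5}}\big(1-|m|\epsilon^{-1/5}\big)\,e^{-\epsilon|\tau-m|/2},
\end{equation}
where $c_\epsilon=1+O(e^{-\epsilon/2})$ is fixed by $g_\epsilon(0)=1$. The corresponding $\rho_\epsilon$ is a Lorentzian times a periodized Fej\'er kernel, and hence a probability density. Plancherel's theorem gives $\|\rho_\epsilon\|_*^2\le C\sum_{|m|<\epsilon^{1/5}}(1+m^2)/\epsilon\le C\epsilon^{-2/5}$. With $\delta=\epsilon_1^{-1/5}$, Theorem 2 yields a twin for which
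\begin{equation}\label{final}
 \big|\EE f_\epsilon(\tau)-e^{-\frac\epsilon2\dist(\tau,\mathbb Z)}\big|\le C(1+|\tau|)\,\epsilon^{-1/5},\qquad \epsilon_0\le\epsilon\le\epsilon_1,\quad|\tau|\le\tau_0 .
\end{equation}
Up to this error the initial decay is that of Ref.~\cite{ss}, but for strong perturbations the amplitude returns almost to one at $\tau=1,2,\dots$. Since $\EE|f|^2\ge|\EE f|^2$, the same holds for the fidelity itself. The Lorentzian alone gives another twin, with the same initial decay and the same levels, for which $\EE f_\epsilon(1)=O(\epsilon^{-1/2})$.

Why do the levels constrain the eigenvectors so little? According to (\ref{freq}) and (\ref{cram}), a function of the form (\ref{MN}) which is of moderate size on the whole spectrum can distinguish neighbouring levels only by oscillating in $\phi$ much faster than these levels move. On the scale of the fidelity decay the levels thus act as nearly indistinguishable copies of the parameter axis, and can be mixed. This resembles Myrberg's example \cite{myr} of a Riemann surface whose sheets are not separated by bounded analytic functions.

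Our results concern the GUE, a number of central levels fixed before $N\to\infty$, and a bounded range of $\epsilon$. They give no rate in $N$ and say nothing about the trace over the whole band. They do not conflict with the formulas of Refs.~\cite{ss,koh} for independent matrices, and we do not claim that the twins have a chaotic classical limit. They do show that a universal fidelity curve cannot be deduced from spectral universality, even if every $K_\phi$ is a GUE matrix and all parametric level correlations are exact. Some hypothesis on the joint behaviour of the eigenvectors is indispensable. Without one, equation (\ref{final}) shows that the only bound on the recovery in the limit of strong perturbations is the trivial one, $|f|\le1$.

\end{document}
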